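# The Price of Sign Equivariance in Graph Metanetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale Equivariant Graph Metanetworks (ScaleGMNs) process the weights of a neural network with messages that follow the sign flips or rescalings of its neurons. An unconstrained graph metanetwork can imitate them. *Can they imitate it in return, at a comparable size, whenever the task is invariant?* We show that for tanh and sine networks they cannot, and we determine the cost. Call *bandwidth* the total number of equivariant scalars that a neuron receives, leaving invariant channels, edge channels and iterations free. The least bandwidth that suffices for all continuous functionals of the represented function lies between $p/6$ and $p$, where $p$ is the number of parameters on which a neuron of the penultimate hidden layer depends. From four hidden layers on, it is $(1-o(1))p$ along an infinite sequence of widths. The lower bound holds for an explicit classification task that an unconstrained metanetwork solves exactly with two iterations and two-dimensional messages. For ReLU networks, in contrast, bandwidth two always suffices. The obstruction is topological, and we detect it through the parity of the number of integer flows in the computational graph.

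## 1 Introduction

Trained neural networks (NNs) are increasingly treated as data, for instance when signals are stored as Implicit Neural Representations (INRs). Graph metanetworks (GMNs) process such data by message passing on the computational graph [2, 3], and so respect permutations of hidden neurons. Kalogeropoulos, Bouritsas and Panagakis [1] also built in the symmetries of the activation function. In their ScaleGMN, negating a tanh or sine neuron negates its representation and every message that it receives.

They observe that a GMN can express a ScaleGMN, and they prove that a sufficiently expressive ScaleGMN can simulate the forward and backward pass of its input. It is tempting to conclude that the constraint only removes hypotheses that nobody wants. However, a GMN may reach an invariant answer through intermediate quantities that follow no such rule. This leads to our question: *how many equivariant channels does a metanetwork need once these quantities are forbidden?*

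One might guess that a single channel is enough, since each neuron has only one sign to keep track of. A more cautious guess is the number of weights adjacent to the neuron. For deep NNs both guesses are wrong: a single neuron may need about as many channels as the whole NN has parameters.

Our contributions are the following:

- We determine the required bandwidth within a factor of six for fully connected tanh and sine architectures, and asymptotically for an infinite family of them.
- For width $n$ and fixed input dimension this gives three regimes: $\Theta(1)$ for two hidden layers, $\Theta(n)$ for three, and $\Theta(Hn^2)$ for $H\ge4$ hidden layers.
- We obtain the lower bound from a task that is easy without the constraint: deciding whether two neurons reinforce or oppose each other.
- We show that positive scaling behaves differently, although its group is infinite. There, bandwidth two is enough for every architecture.

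## 2 Related work

**Expressive power of metanetworks.** Forward-pass simulation was proved for several architectures [1, 2, 4]. Dayan, Eitan and Maron [5] established universality of permutation equivariant metanetworks for continuous functionals, and explicitly leave scale equivariant models aside. These results show what is expressible given enough channels. We are not aware of an earlier lower bound on the equivariant channels of a metanetwork.

**Probing and identifiability.** An analytic model with $P$ parameters is determined by $2P+1$ generic evaluations [6, 7]. Grohs and Trödler [8] give a stable version for tanh NNs, and Sarangi et al. [9] study how many probes are necessary and sufficient in weight-space learning. Together with the simulation of [1], this gives bandwidth $2P+1$. We improve it to $p$, which is less than half as large and can be smaller by an unbounded factor. Lower bounds on probes do not transfer to our setting, since a metanetwork sees the weights.

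**The cost of equivariance.** The closest work is that of Dym, Lawrence and Siegel [11], who use topology to rule out continuous canonicalisations and to bound the size of frames. Their bounds concern averaging constructions, whereas ours hold for arbitrary continuous equivariant message passing. Chen et al. [12] find a factor of two between layerwise and end-to-end equivariance in two-layer ReLU networks. Loukas [13] bounds the product of depth and width of graph networks, and Wagstaff et al. [14] bound the latent dimension of Deep Sets by a Borsuk–Ulam argument. Both exploit a bottleneck on all channels. Our model has none, since invariant channels are unlimited. Our upper bound uses the familiar idea of expressing equivariant quantities through invariant scalars and a reference vector [11, 15].

**Topological tools.** Borsuk–Ulam theorems for products of spheres, with parity conditions, appear in [16, 17]. In our version each sign acts on several spheres, as dictated by the computational graph. The proof is an application of the standard projective bundle formula. The flow count that appears is the one in the Postnikov–Stanley formula for volumes of flow polytopes (see [18]), although we do not need that formula.

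## 3 Notation and Preliminaries

**Feedforward Neural Networks (FFNNs).** Fix widths $d_0,\dots,d_L$, with $L\ge3$ and all hidden widths at least $3$. A hidden neuron $i$ computes
$$z_i=\sum_jW_{ij}x_j+b_i,\qquad x_i=\sigma(z_i),$$
and the output layer is affine. The parameters $\theta$ define a function $u_\theta$ on $\mathcal X=[-1,1]^{d_0}$. Unless stated otherwise, $\sigma(t)$ is $\tanh t$ or $\sin(\nu t)$ with $\nu\neq0$. Put
$$r=L-3,\qquad p=\sum_{\ell=1}^{r}d_\ell(d_{\ell-1}+1)+d_r+1 .$$
Thus $p$ counts the parameters on which a neuron of the penultimate hidden layer, layer $r+1$, depends. We assume $d_L\le p$. Otherwise our upper bound becomes $d_L$ and the lower bounds are unchanged.

**Symmetries.** Let $D=\{\pm1\}$ for tanh and sine, and $D=\mathbb R_{>0}$ for ReLU. Choose $q_i\in D$ for hidden neurons and $q_i=1$ for the others. The scaling
$$W_{ij}\mapsto q_iW_{ij}q_j^{-1},\qquad b_i\mapsto q_ib_i$$
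preserves $u_\theta$. So do permutations within hidden layers. We write $\Psi$ for the group that these generate.

**Graph metanetworks.** A GMN starts from the states $h^0(i)=\mathrm{INIT}_V(b_i)$ and $h^0(ij)=\mathrm{INIT}_E(W_{ij})$, with constant states on input neurons. For $t=1,\dots,T$ it computes
$$
\begin{aligned}
m^t_\bullet(i)&=\sum_{j\in\mathcal N_\bullet(i)}\mathrm{MSG}^t_\bullet\big(h^{t-1}(i),h^{t-1}(j),h^{t-1}(ij)\big),\qquad \bullet\in\{\mathrm{FW},\mathrm{BW}\},\\
h^t(i)&=\mathrm{UPD}^t_V\big(h^{t-1}(i),m^t_{\mathrm{FW}}(i),m^t_{\mathrm{BW}}(i)\big),\\
h^t(ij)&=\mathrm{UPD}^t_E\big(h^{t-1}(i),h^{t-1}(j),h^{t-1}(ij)\big).
\end{aligned}
$$
Here $\mathcal N_{\mathrm{FW}}(i)$ and $\mathcal N_{\mathrm{BW}}(i)$ are the previous and the next layer, and $ij$ is the edge joining $i$ and $j$. The output $F(\theta)$ is a readout of the final vertex states that is invariant to hidden permutations.

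All these maps are arbitrary continuous functions. They, and their dimensions, may depend on the layer of a hidden neuron and on the identity of an input or output neuron. This covers positional encodings and mean aggregation.

**Scale equivariant metanetworks.** Suppose that each coordinate of a state or message at neuron $i$ has an exponent $\alpha\in\{0,1,-1\}$, meaning that scalings multiply it by $q_i^\alpha$. Likewise, each edge coordinate is multiplied by some $q_i^\alpha q_j^{\alpha'}$. We call the GMN *scale equivariant* if all its maps commute with these actions and its readout is invariant to them. A coordinate at a hidden neuron is *invariant* if $\alpha=0$, and *equivariant* otherwise.

This class contains the forward and bidirectional ScaleGMNs of [1] for sign symmetries, with either symmetrisation or absolute values. Those are the special case in which all coordinates at hidden neurons are equivariant.

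**Bandwidth.** Count the equivariant coordinates of the aggregated messages $m^t_\bullet(i)$ over all iterations and both directions. The *bandwidth* is the maximum of this count over hidden neurons $i$. A ScaleGMN with $T$ iterations and messages of dimension $M$ has bandwidth at most $2TM$.

Let $\kappa$ be the least $k$ such that scale equivariant metanetworks of bandwidth at most $k$ approximate $\theta\mapsto\mathfrak F(u_\theta)$ uniformly, on every compact set of parameters and for every continuous functional $\mathfrak F:C(\mathcal X,\mathbb R^{d_L})\to\mathbb R$.

## 4 Sign symmetries and the topology of weight space

**Designs.** The Borsuk–Ulam theorem says that a continuous odd map $S^N\to\mathbb R^N$ has a zero. Applied to the weights of one neuron, it gives $N$ of the order of the width. To go further, we let the incoming weights of many neurons vary at once.

A *design* consists of the following:

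- A set $\mathcal F$ of *free* neurons in layers $1,\dots,r+1$. It contains exactly one neuron $v$ of layer $r+1$, and never the first neuron $g_\ell$ of a layer $\ell$.
- For each $i\in\mathcal F$, a non-empty set $J_i$ of neurons of the previous layer.

The other neurons of layers $0,\dots,r$ are *anchors*. With $S(\cdot)$ denoting the unit sphere, put
$$n_i=|J_i|-1,\qquad Z=\prod_{i\in\mathcal F}S(\mathbb R^{J_i}),\qquad N=\dim Z=\sum_{i\in\mathcal F}n_i .$$
The group $Q=\{\pm1\}^{\mathcal F}$ acts on $Z$ as it does on weights: $(q\omega)_{ij}=q_iq_j\omega_{ij}$, with $q_j=1$ for anchors.

A *flow* assigns a non-negative integer to each edge $j\to i$ with $i\in\mathcal F$ and $j\in J_i\cap\mathcal F$, so that outflow exceeds inflow by exactly $n_i$ at every free neuron $i\ne v$. We call the design *odd* if it has an odd number of flows. All proofs are deferred to Appendix A.

**Proposition 4.1.** *For an odd design, every continuous $\mu:Z\to\mathbb R^N$ satisfying $\mu(q\omega)=q_v\mu(\omega)$ has a zero.*

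If every free neuron other than $v$ feeds exactly one free neuron, the flow is unique. Such trees already use about half of the weights of a deep, wide FFNN. To use nearly all of them, we take complete layers whose size is a power of two. Their flows fall into orbits of even size, with one exception.

**Corollary 4.2.** *There is an odd design with $N+1\ge p/6$. Suppose moreover that all hidden widths equal $n$, and that either $L=5$, or $L\ge5$ and $n-1$ is a power of two. Then there is an odd design with*
$$N+1=(L-4)(n-1)^2+n\ \ge\ \Big(1-\frac{d_0+4}{n}\Big)p .$$

**From weights to functions.** We will need to know that certain FFNNs represent different functions. Let $\mathcal Z_1$ be the space of linear forms on $\mathbb R^{d_0}$, and let $\mathcal Z_{\ell+1}=\operatorname{span}\{\sigma(z):z\in\mathcal Z_\ell\}$. These are the pre-activations of bias-free FFNNs.

**Lemma 4.3.** *If $z_1,\dots,z_m\in\mathcal Z_\ell$ are non-zero and pairwise distinct up to sign, then $\sigma(z_1),\dots,\sigma(z_m)$ are linearly independent on $\mathcal X$.*

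We do not claim this lemma as new. For tanh it belongs to the identifiability theory of Vlačić and Bölcskei [10], and for sine it follows from Borel's classical theorem on exponentials of entire functions. We include a short proof that covers both.

## 5 The bandwidth of scale equivariant metanetworks

**Main idea.** An equivariant vector at a neuron serves as a reference against which the signs of its weights are read. If the neuron holds a non-zero reference, all further information can reach it through invariant channels. If it holds none, it cannot compare its incoming signs with its outgoing signs. The problem is therefore to find how many channels guarantee a non-zero reference.

**Challenge 1 – Silent neurons.** We first need to show that invariant and edge channels cannot replace a missing reference. Call a hidden neuron *silent* at $\theta$ if its bias is zero and all equivariant coordinates of its aggregated messages vanish in all iterations.

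**Lemma 5.1.** *If $v$ is silent at $\theta$, then negating only the outgoing weights of $v$ changes no vertex state of the scale equivariant metanetwork.*

**Challenge 2 – Making the silent neuron matter.** Proposition 4.1 will produce a silent neuron, but at an unknown point of $Z$. We therefore need a family in which negating its outgoing weights changes the function at every point.

Fix a design, and distinct numbers $\rho_i\in(0,1]$ for the neurons of layers $1,\dots,r$. Write $g=g_{r+1}$, let $w$ be a third neuron of layer $r+1$, and let $e_+,e_-$ be two neurons of the last hidden layer. For $\omega\in Z$ and $\epsilon=\pm1$, define $\theta_\epsilon(\omega)$ by
$$
\begin{aligned}
z_i&=\rho_i\textstyle\sum_{j\in J_i}\omega_{ij}x_j&&\text{for free } i\ne v,\\
z_i&=\rho_i\,x_{g_{\ell-1}}&&\text{for anchors } i \text{ in layer } \ell\ge1,\\
z_g&=x_{g_r},\quad z_v=2s,\quad z_w=3s,&&\text{where } s=\textstyle\sum_{j\in J_v}\omega_{vj}x_j,\\
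z_{e_\pm}&=x_g\pm(x_w+\epsilon x_v).
\end{aligned}\tag{1}
$$
The first output is $x_{e_+}+x_{e_-}$, and all other parameters are zero. The label $\epsilon$ says whether $v$ reinforces or opposes $w$.

Negating both $x_v$ and $x_w$ merely exchanges $e_+$ and $e_-$. Permutation symmetry thus prevents backward messages from supplying $v$ with a fixed reference. Formally,
$$\theta_\epsilon(q\omega)=\psi_q\,\theta_\epsilon(\omega),\tag{2}$$
where $\psi_q\in\Psi$ scales the free neurons by $q$, scales $w$ by $q_v$, and exchanges $e_+$ and $e_-$ if $q_v=-1$. Let $K_\epsilon=\Psi\,\theta_\epsilon(Z)$. These two sets are compact and $\Psi$-invariant, with all weights in $[-3,3]$.

**Challenge 3 – Building references.** For the upper bound, a reference does not have to identify the function that its neuron computes. It only has to be non-zero whenever that neuron matters. In the last hidden layer the outgoing weights have this property. In earlier layers, the values of the pre-activation at $p$ generic inputs have it.

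**Expressive power.** These ingredients give a separation and a matching upper bound.

**Theorem 5.2 (Separation).** *Let $\sigma$ be tanh or sine, and fix an odd design of dimension $N$.*

1. *No function is represented both in $K_+$ and in $K_-$.*
2. *An unconstrained GMN with two iterations and messages of dimension at most two outputs $\epsilon$ on all of $K_\epsilon$.*
3. *Every scale equivariant metanetwork $F$ of bandwidth at most $N$ satisfies $F(\theta_+(\omega))=F(\theta_-(\omega))$ for some $\omega\in Z$.*

**Theorem 5.3 (Optimal bandwidth).** *For tanh and sine FFNNs,*
$$p/6\ \le\ \kappa\ \le\ p .$$
*If all hidden widths equal $n$, and either $L=5$, or $L\ge5$ and $n-1$ is a power of two, then $\kappa\ge\big(1-\frac{d_0+4}{n}\big)p$.*

The failure is not confined to one pair of inputs. Below the threshold, the average error can decay only polynomially in the Lipschitz constant of the metanetwork.

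**Proposition 5.4.** *For each odd design there is $c>0$ with the following property. If a scale equivariant $F$ has bandwidth $k\le N$ and is $\Lambda$-Lipschitz on $K_+\cup K_-$, with $\Lambda\ge1$, then for independent uniform $\omega$ and $\epsilon$,*
$$\mathbb E\big(F(\theta_\epsilon(\omega))-\epsilon\big)^2\ge c\,\Lambda^{-k}.$$

Finally, positive scalings admit references that are sums of non-negative terms, and these cannot cancel.

**Proposition 5.5.** *For ReLU FFNNs, $\kappa\le2$.*

The construction uses one channel of exponent $1$ and one of exponent $-1$. It differs from the ReLU model of [1], which uses normalisation and, in its bidirectional form, reciprocal weights. Neither operation is continuous at zero.

## 6 Consequences for common architectures

**INRs.** Table 1 evaluates the designs of Appendix A.2, and the upper bound $p$, for image INRs ($d_0=2$, $d_L\le3$).

*Table 1: Proved bounds on $\kappa$. An unconstrained GMN solves the corresponding tasks with two-dimensional messages.*

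| Hidden layers | Width | Lower bound | Upper bound |
|---|---|---|---|
| 2 | any $n\ge3$ | 2 | 3 |
| 3 | 256 | 511 | 1,025 |
| 4 | 256 | 65,281 | 66,817 |
| 5 | 256 | 65,537 | 132,609 |
| 5 | 257 | 131,329 | 133,641 |

The MNIST INRs used in [1] have two hidden layers, so the obstruction plays no role there. In contrast, a bidirectional ScaleGMN with 11 iterations and messages of dimension 256 has bandwidth at most 5,632. Whatever its parameters, it misclassifies some inputs of our task on INRs with four hidden layers of width 256.

**Limitations.** We have not determined the asymptotic constant for all widths. For equal widths $n\to\infty$, fixed $d_0$ and $L\ge6$, our bounds place $\kappa/p$ between $\frac12-o(1)$ and $1$ in general. The upper bounds use invariant channels, which ScaleGMN does not have at hidden neurons, and we do not control their number.

The lower bounds require continuity and use bias-free FFNNs. Vanishing biases are essential: on a compact set where no hidden bias vanishes, bandwidth zero suffices (Appendix A.5). The constant in Proposition 5.4 may be very small, and we make no claim about typical trained NNs.

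## 7 Conclusion

Imposing sign equivariance on every layer of a graph metanetwork loses no continuous functional of the represented function, but it can be expensive. On deep tanh and sine NNs, a task that needs two unconstrained channels may need a number of equivariant channels proportional to the parameter count. No functional needs more, up to a constant factor. Positive scaling has no such obstruction. The two symmetries share a formalism, but they place very different demands on an architecture.

## A Appendix: Deferred Proofs

### A.1 Zeros of equivariant maps (Proposition 4.1)

Cohomology has coefficients in $\mathbb F_2$. We use two standard facts about real line bundles over a compact manifold $B$ [19, Ch. 17].

- Let $E=\bigoplus_{j=0}^n\mathcal L_j$, and let $\eta$ be the first Stiefel–Whitney class of the tautological line bundle on the projective bundle $\mathbb P(E)$. Then $H^*(\mathbb P(E))$ is free over $H^*(B)$ with basis $1,\eta,\dots,\eta^n$, and $\prod_j(\eta+w_1(\mathcal L_j))=0$.
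- If $\mathcal L^{\oplus N}$ has a nowhere vanishing section, then $w_1(\mathcal L)^N=0$.

*A tower of projective bundles.* List the free neurons in order of increasing layer, so that $v$ is last. Let $B_t$ be the quotient of the product of the first $t$ spheres by the first $t$ signs, with $B_0$ a point. The action is free, because the earliest negated neuron has its own unit vector negated.

For a free neuron $i$, the character $q\mapsto q_i$ defines a line bundle $\mathcal L_i$ on each $B_t$ that involves $i$, compatibly with pullback. Put $\eta_i=w_1(\mathcal L_i)$. For an anchor $j$, let $\mathcal L_j$ be trivial and $\eta_j=0$.

Let $i$ be the $t$-th free neuron. Its sign acts antipodally on its own sphere and trivially on earlier spheres. An earlier sign $q_j$ multiplies the coordinate $\omega_{ij}$. Hence
$$B_t=\mathbb P\Big(\bigoplus_{j\in J_i}\mathcal L_j\Big)\quad\text{over } B_{t-1}.$$
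The map $[\omega,\lambda]\mapsto[\omega,(\lambda\omega_{ij})_j]$ identifies $\mathcal L_i$ with the tautological bundle.

*Computing $\eta_v^N$.* Let $\pi_t:H^*(B_t)\to H^*(B_{t-1})$ extract the coefficient of $\eta_i^{n_i}$ in the above basis. This map is $H^*(B_{t-1})$-linear, and
$$\pi_t(\eta_i^e)=\mathsf h_{e-n_i}(\eta_j:j\in J_i).\tag{3}$$
Here $\mathsf h_m$ is the sum of all monomials of degree $m$, and is zero for $m<0$. Indeed, the two sides agree for $e\le n_i$, and both obey the linear recurrence with characteristic polynomial $\prod_{j\in J_i}(X+\eta_j)$.

Apply all the maps $\pi_t$ to $\eta_v^N$, from last to first, expanding by (3) each time. Anchors have $\eta_j=0$, so a surviving monomial in (3) is a choice of non-negative integers on the edges entering $i$ from free neurons, with sum $e-n_i$. For $i\ne v$, the exponent $e$ is the sum of the integers already chosen on the edges leaving $i$. This is the flow condition at $i$. At $v$ the inflow must be $N-n_v$, which follows by summing the other conditions.

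The result in $H^0(B_0)=\mathbb F_2$ is therefore the number of flows modulo two. For an odd design, $\eta_v^N\ne0$. The map $\mu$ defines a section of $\mathcal L_v^{\oplus N}$ over $Z/Q$, so it vanishes somewhere. ∎

### A.2 Large odd designs (Corollary 4.2)

*Trees.* For $1\le\ell\le r$, choose $a_\ell\in\{1,\dots,d_\ell-1\}$ free neurons in layer $\ell$. Set $a_0=0$ and $a_{r+1}=1$. Let $J_i$ consist of all anchors of the previous layer. For one free neuron in each layer, add all free neurons of the previous layer.

Each free neuron other than $v$ then has exactly one free successor, so there is exactly one flow. There are $|\mathcal F|-1$ edges between free neurons. Since $N=\sum_i|J_i|-|\mathcal F|$, the number $N+1$ counts the edges from anchors to free neurons:
$$N+1=\sum_{\ell=1}^{r+1}(d_{\ell-1}-a_{\ell-1})\,a_\ell .\tag{4}$$
If $r=0$, this is $d_0\ge p/2$. Otherwise let $a_\ell$ alternate between $1$ and $d_\ell-1$. There are two ways to do so, and their values of (4) add up to
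$$d_0d_1+\sum_{\ell=2}^r\big[(d_{\ell-1}-1)(d_\ell-1)+1\big]+d_r .$$
Hidden widths are at least $3$, so each term is at least a third of the corresponding term of $p$, the last one being $d_r+1$. One of the two designs thus has $N+1\ge p/6$.

*Complete layers.* Let all hidden widths be $n=m+1$, and let $r\ge2$. Declare free $v$ and all neurons except $g_\ell$ in layers $2,\dots,r$. Let each $J_i$ be the whole previous layer. Then $n_i=m$ and $N=(r-1)m^2+m$. If $r=2$, the flow is unique.

If $m$ is a power of two, the $2$-group $(\mathbb Z/m)^{r-1}$ acts on flows by cyclically shifting the free neurons of each layer. The number of flows has the same parity as the number of fixed flows. A fixed flow is constant on the edges between two consecutive layers, and the total leaving layer $\ell$ must be $(\ell-1)m^2$. It must therefore equal $\ell-1$ on each edge leaving a layer $\ell<r$, and $(r-1)m$ on each edge entering $v$. These values do form a flow, so the design is odd.

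Finally, since $p\ge(r-1)n^2$,
$$p-(N+1)=n(d_0+1)+(r-1)(3n-1)+1\le(r-1)n(d_0+4)\le\frac{d_0+4}{n}\,p .\qquad∎$$

### A.3 Independence of neurons (Lemma 4.3)

We use Ax's theorem [20]: *if $y_1,\dots,y_e\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(t,y_1,\dots,y_e,\exp y_1,\dots,\exp y_e)$ has transcendence degree at least $e$ over $\mathbb C(t)$.*

Suppose $\sum_ic_i\sigma(z_i)=0$ on $\mathcal X$. All functions involved are analytic, so there is a point where no $z_i$ and no $z_i\pm z_j$ with $i\neq j$ vanishes. Restricting to the line through this point and the origin, we may assume that there is one variable $t$.

Write $\sigma(t)=R(\exp(\lambda t))$, where $R$ is rational and regular at $1$. Here $\lambda=2$ for tanh and $\lambda=\sqrt{-1}\,\nu$ for sine. Consider the additive group generated by the $z_i$ and the finitely many pre-activations used to build them. Let $y_1,\dots,y_e$ be a $\mathbb Z$-basis of it, and put $Y_j=\exp(\lambda y_j)$. Each $y_j$ vanishes at $0$.

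By induction on the layer, all these pre-activations lie in $\mathbb C(t,Y_1,\dots,Y_e)$, and hence so do the $y_j$. Ax's theorem, applied to the $\lambda y_j$, shows that the $Y_j$ are algebraically independent.

Write $z_i=\langle\alpha_i,y\rangle$, where the $\alpha_i\in\mathbb Z^e$ are non-zero and distinct up to sign. By algebraic independence, $\sum_ic_iR(Y^{\alpha_i})=0$ is an identity of rational functions. Choose $\beta\in\mathbb R^e$ so that the numbers $\gamma_i=\langle\alpha_i,\beta\rangle$ have distinct non-zero squares. Substituting $\exp(\lambda\beta_jt)$ for $Y_j$ gives $\sum_ic_i\sigma(\gamma_it)=0$ near $0$.

All odd Taylor coefficients of $\sigma$ are non-zero, so $\sum_ic_i\gamma_i^{2k+1}=0$ for every $k\ge0$. This Vandermonde system forces all $c_i=0$. ∎

### A.4 Lower bounds

**Proof of Lemma 5.1.** Let $\tau$ be the scaling with $q_v=-1$ and all other $q_i=1$. At $\theta$, it fixes the bias and the aggregated messages of $v$. By equivariance of INIT and UPD, it fixes every $h^t(v)$.

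Let $\theta'$ be $\theta$ with the outgoing weights of $v$ negated. We claim that all states at $\theta'$ equal those at $\theta$, except that the states of the outgoing edges of $v$ are transformed by $\tau$. This holds for $t=0$. Assume that it holds for $t-1$.

On an edge that is not an outgoing edge of $v$, the arguments of MSG and $\mathrm{UPD}_E$ are unchanged. On an outgoing edge $v\to i$, the argument triple at $\theta'$ is $\tau$ applied to the triple at $\theta$, because $\tau$ fixes both vertex states. The new edge state and the message to $v$ are therefore transformed by $\tau$, while the message to $i$ is unchanged.

Summing over these edges, $m^t_{\mathrm{BW}}(v)$ is transformed by $\tau$, which fixes it. No aggregated message changes, and hence no vertex state does. ∎

**Proof of Theorem 5.2.** *Part 1.* In each layer $1,\dots,r$ of (1), the incoming weight vectors have distinct non-zero norms. By Lemma 4.3 and induction, the post-activations of each such layer are linearly independent. The incoming vectors of $g,v,w$ have norms $1,2,3$. Hence $z_g,2s,3s$ are non-zero and distinct up to sign, and $x_g,\sigma(2s),\sigma(3s)$ are independent. Note that $z_g$ does not depend on $\omega$.

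Suppose that $\theta_+(\omega)$ and $\theta_-(\omega')$ represent the same function. With $y=\sigma(3s)+\sigma(2s)$ and $y'=\sigma(3s')-\sigma(2s')$, this reads
$$\sigma(x_g+y)+\sigma(x_g-y)=\sigma(x_g+y')+\sigma(x_g-y').$$
The two arguments on the right are non-zero and distinct up to sign. By Lemma 4.3, $x_g+y'$ agrees up to sign with an argument on the left. Hence, for some constant $c$,
$$\sigma(3s')-\sigma(2s')=c\,x_g\pm\big(\sigma(3s)+\sigma(2s)\big).\tag{5}$$
The functions $z_g,2s',3s'$ are distinct up to sign. By the lemma again, each of $2s',3s'$ agrees up to sign with one of $2s,3s$. If $2s'=\pm3s$ and $3s'=\pm2s$, then $s=0$, which is false. In every other case $s'=\pm s$. The coefficients of $\sigma(2s)$ and $\sigma(3s)$ are then opposite on the left of (5) and equal on the right, which contradicts independence.

*Part 2.* In the first iteration, each neuron of layer $r+1$ sums the squares of its incoming weights. The result is $4$ at $v$, $9$ at $w$, and $0$ or $1$ elsewhere. Continuous functions of this number give the indicators of $v$ and $w$.

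In the second iteration, these neurons send the edge weight multiplied by their two indicators. Each neuron $j$ of layer $r$ obtains $(W_{vj},W_{wj})$, and each neuron $i$ of layer $r+2$ obtains $(W_{iv},W_{iw})$. The readout returns
$$\frac1{12}\Big(\sum_jW_{vj}W_{wj}\Big)\Big(\sum_iW_{iv}W_{iw}\Big).$$
At $\theta_\epsilon(\omega)$ the two sums are $6$ and $2\epsilon$. Permutations do not affect the computation, and sign flips multiply both sums by $q_vq_w$. The output is therefore $\epsilon$ on $K_\epsilon$.

*Part 3.* Let $\mu(\omega)$ list the equivariant coordinates of all aggregated messages of $v$ at $\theta_+(\omega)$, padded with zeros to length $N$. This map is continuous. By (2) and the equivariance of the metanetwork, $\mu(q\omega)=q_v\mu(\omega)$. Proposition 4.1 gives an $\omega$ at which $v$ is silent. Negating the outgoing weights of $v$ turns $\theta_+(\omega)$ into $\theta_-(\omega)$, and Lemma 5.1 applies. ∎

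**Lower bounds of Theorem 5.3.** The sets $\mathcal U_\pm=\{u_\theta:\theta\in K_\pm\}$ are compact, and they are disjoint by Part 1. Thus
$$\mathfrak F(u)=\frac{\operatorname{dist}(u,\mathcal U_-)-\operatorname{dist}(u,\mathcal U_+)}{\operatorname{dist}(u,\mathcal U_-)+\operatorname{dist}(u,\mathcal U_+)}$$
is continuous and equals $\pm1$ on $\mathcal U_\pm$. By Part 3, bandwidth at most $N$ forces uniform error at least $1$ on $K_+\cup K_-$. Hence $\kappa\ge N+1$, and Corollary 4.2 gives the bounds. ∎

**Proof of Proposition 5.4.** All constants below depend only on the design. Let $\mu:Z\to\mathbb R^k$ list the equivariant messages of $v$ as above, and let $S$ be its zero set.

Define $\Phi_j=1$ for anchors, and recursively $\Phi_i=(\omega_{ij}\Phi_j)_{j\in J_i}$, by concatenation, for free neurons. By induction, $\Phi_i$ is smooth, has unit norm, and satisfies $\Phi_i(q\omega)=q_i\Phi_i(\omega)$. Let $G$ be a matrix with $N-k$ rows and independent entries uniform in $[-1,1]$. For every $G$, Proposition 4.1 applied to $(\mu,G\Phi_v)$ shows that $G\Phi_v$ has a zero in $S$.

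For $0<\delta\le1$, take a maximal $\delta$-separated subset $\{\omega^1,\dots,\omega^A\}$ of $S$. A zero within distance $\delta$ of $\omega^a$ forces $\|G\Phi_v(\omega^a)\|\le C\delta$. The $N-k$ coordinates of this vector are independent, and they have bounded densities because $\|\Phi_v\|=1$. This event therefore has probability at most $C'\delta^{N-k}$. The union bound gives $A\ge\delta^{k-N}/C'$.

The balls of radius $\delta/2$ around the $\omega^a$ are disjoint, and each has measure at least a constant times $\delta^N$. So the $\delta$-neighbourhood of $S$ has measure at least $c'\delta^k$.

Each map $\omega\mapsto\theta_\epsilon(\omega)$ is $4$-Lipschitz, and the outputs for the two labels agree on $S$. For $\delta=1/(8\Lambda)$ they differ by at most $1$ on the neighbourhood. There, one of them has error at least $1/2$, which proves the claim. ∎

### A.5 Upper bounds

Fix a compact parameter set $K$. The set $\{u_\theta:\theta\in K\}$ is compact, and point evaluations separate its elements. By the Stone–Weierstrass theorem, $\mathfrak F$ is a uniform limit on this set of polynomials in finitely many evaluations. It therefore suffices to approximate $u_\theta$ at any finite set of points of $\mathcal X$, with a bandwidth that does not depend on their number.

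The next lemma is an instance of the finite witness principle [6, 7].

**Lemma A.1.** *There are $\xi_1,\dots,\xi_p\in\mathbb R^{d_0}$ such that, for every $\theta$ and every neuron $i$ of layers $1,\dots,L-2$, if $z_i$ vanishes at all $\xi_a$ then $z_i\equiv0$.*

*Proof.* Fix a layer. The function $z_i$ depends on at most $p$ parameters, and it is linear in the incoming weights and bias of $i$. If $z_i\not\equiv0$, we may normalise these to a unit vector without changing its zeros. We obtain a smooth family $z_\tau$ of analytic functions, indexed by a manifold of dimension at most $p-1$.

For multi-indices $\alpha_1,\dots,\alpha_p$, consider the set of $(\tau,\xi_1,\dots,\xi_p)$ satisfying
$$\partial^{\alpha_a}z_\tau(\xi_a)=0,\qquad\nabla\partial^{\alpha_a}z_\tau(\xi_a)\ne0\qquad(a=1,\dots,p),$$
where derivatives are taken in the input. It is a submanifold of codimension $p$, so its dimension is less than $pd_0$. Its projection to $(\mathbb R^{d_0})^p$ is therefore a null set.

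A non-zero analytic function vanishes to finite order at each of its zeros. Thus every bad tuple of points lies in one of countably many such projections, and almost every tuple works for all layers. ∎

**Upper bound of Theorem 5.3.** The states retain all weights and biases throughout.

*Stage 1: references.* In iteration $\ell\le L-2$, each neuron $i$ of layer $\ell$ receives the $p$ equivariant scalars $\sum_jW_{ij}x_j(\xi_a)$. It adds its bias and stores $c_i=(z_i(\xi_a))_{a\le p}$. In one backward iteration, each neuron $i$ of layer $L-1$ receives the vector of its $d_L\le p$ outgoing weights and stores it as $c_i$. No other equivariant messages are sent, so the bandwidth is $p$.

*Stage 2: evaluation through invariant messages.* Fix $\delta>0$ and an input point. Any number of points can be handled in parallel. We compute equivariant scalars $\hat x_i$ layer by layer, starting with $\hat x_j=x_j$ on input neurons. A hidden neuron $i$ receives
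$$m_i=\sum_jc_iW_{ij}\hat x_j .$$
Each summand is invariant, since a scaling multiplies it by $q_i^2q_j^2=1$. The neuron then applies the continuous equivariant update
$$\hat z_i=\frac{\langle c_i,m_i\rangle+\|c_i\|^2b_i}{\|c_i\|^2+\delta}=\lambda_i\Big(\sum_jW_{ij}\hat x_j+b_i\Big),\qquad\hat x_i=\sigma(\hat z_i),$$
where $\lambda_i=\|c_i\|^2/(\|c_i\|^2+\delta)$. An output neuron $o$ computes $\sum_iW_{oi}\hat x_i+b_o$.

*Convergence.* For every hidden neuron,
$$|\hat z_i-z_i|\le\sum_j|W_{ij}|\,|\hat x_j-x_j|+(1-\lambda_i)|z_i| .\tag{6}$$
In layers up to $L-2$, Lemma A.1 shows that $c_i=0$ implies $z_i=0$. The last term of (6) is therefore a continuous function of $\theta$ that decreases pointwise to zero as $\delta\downarrow0$. By Dini's theorem it converges uniformly on $K$. Since $\sigma$ is Lipschitz and $K$ is bounded, induction gives $\hat x_i\to x_i$ uniformly in these layers.

In layer $L-1$, the error (6) reaches the output multiplied by $|W_{oi}|\le\|c_i\|$. Since $\|c_i\|(1-\lambda_i)\le\sqrt\delta/2$ and $z_i$ is bounded on $K$, the outputs converge uniformly to $u_\theta$. ∎

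If no hidden bias vanishes on $K$, we may take $c_i=b_i$ and omit Stage 1. This proves the claim about bandwidth zero in Section 6.

**Proof of Proposition 5.5.** We use the forward and backward path sums that also underlie the synaptic flow score [21]:
$$f_i=|b_i|+\sum_j|W_{ij}|f_j,\qquad\bar f_j=\sum_i|W_{ij}|\bar f_i ,$$
with $f=1$ on input neurons and $\bar f=1$ on output neurons. They have exponents $1$ and $-1$, and each costs one equivariant message coordinate per hidden neuron.

Fix a point of $\mathcal X$. By induction, $|x_j|\le f_j$. We compute the invariant quantities
$$y_i=\bar f_ix_i=\sigma\Big(\bar f_ib_i+\sum_j\bar f_iW_{ij}x_j\Big),$$
omitting $\sigma$ at output neurons, where $y$ equals the value of $u_\theta$. For an input neuron $j$, the summand is already a continuous invariant message. For a hidden neuron $j$, set
$$A=\bar f_iW_{ij}f_j,\qquad B=y_j,\qquad C=f_j\bar f_j .$$
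These are invariant, and $|A|,|B|\le C$. If $C>0$, the summand equals $AB/C$. If $C=0$, then $x_j=0$ or $\bar f_iW_{ij}=0$, so the summand vanishes. In both cases it equals
$$\chi(A,B,C)=\frac{AB}{\max(|A|,|B|,|C|)},\qquad\chi(0,0,0)=0,$$
and $\chi$ is continuous on $\mathbb R^3$. Thus $u_\theta$ is evaluated exactly, at any number of points, with bandwidth two. ∎
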